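\documentclass{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[breakable]{tcolorbox}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\T}{^{\top}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\B}{\mathcal{B}}

\begin{document}

\begin{frontmatter}
\title{A short proof of scale-free weak output synchronization
with adaptive protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof that the two adaptive protocols of
Stoorvogel, Saberi, Liu and Wen achieve weak output synchronization of
identical linear agents on every fixed directed graph with nonnegative
weights. For the collaborative protocol, the agents must be stabilizable
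and detectable. For the non-collaborative protocol they must also be
left-invertible and minimum-phase, with all infinite zeros of order one.
Both theorems follow from one lemma, which is proved by a single Lyapunov
estimate. The estimate is made on a strongly connected group of agents
whose gains are supposed to diverge and which receives information from no
other such agent. The proof is self-contained apart from three textbook
facts. It allows arbitrary initial gains and excludes finite escape times.
\end{abstract}
\end{frontmatter}

\section{Introduction}

In a multi-agent system (MAS), the coupling strength that is needed for
synchronization generally depends on the spectrum of the graph Laplacian,
see \cite{olfati,li2010}. An individual agent does not know this spectrum.
Adaptive protocols let each agent raise its own gain for as long as it
disagrees with its neighbors. Such protocols have been developed for
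directed graphs under connectivity assumptions in
\cite{mei2014,li2015,lv2022}, and a related theory of diagonal high gains
is given in \cite{sun}.

Weak synchronization, introduced in \cite{weak}, describes what can be
achieved with no connectivity assumption. The outputs agree asymptotically
inside each basic bicomponent of the graph, and every other output
approaches a convex combination of these common trajectories. Stoorvogel,
Saberi, Liu and Wen \cite{source} designed a non-collaborative and a
collaborative adaptive protocol for this purpose. Both are scale-free,
meaning that they are computed from the agent model alone.

The main difficulty is to show that the gains stay bounded. For the
collaborative protocol, \cite{source} does so by two Lyapunov computations,
according to whether some or all of the gains diverge. The first uses the
diagonal stability theorem for M-matrices, and the second uses two lemmas
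from \cite{donya}. The outcome is applied first to the basic bicomponents
and then to the whole graph, and a third Lyapunov function gives
convergence. For the non-collaborative protocol, the reader is referred to
a manuscript in preparation. The later paper \cite{delta}, on approximate
synchronization under bounded disturbances, keeps the same two stages. It
controls the observer error through a preliminary bound on the growth of
the gains.

In this paper we prove both theorems of \cite{source}, for the same
protocols and under the same assumptions on the agents, except that
observability is relaxed to detectability in the collaborative case. There
are three simplifications.
\begin{itemize}
\item We take a basic bicomponent of the subgraph formed by the agents with
  \emph{unbounded gains}, and work only there. Its Perron vector supplies
  the Lyapunov weights, whether or not edges enter it from the rest of the
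  network. One estimate then replaces the two computations and the two
  stages, and the M-matrix theorem is not needed.
\item The Lyapunov function is a weighted sum of squares of suitably
  centered states. Its dependence on the gains can be read off directly,
  so no monotonicity lemma is needed. Convergence follows by rewriting one
  differential equation.
\item The observer error of the non-collaborative protocol is treated as
  square-integrable measurement noise, which the same estimate absorbs.
  The two closed loops become instances of one system, and no growth bound
  on the gains is needed.
\end{itemize}

Several ingredients come from earlier work. The separation of bounded from
unbounded gains, the weights $h_i/\rho_i$ and the change of variables
\eqref{wopen} are taken from \cite{source}, which builds on \cite{donya}.
When no edge enters the chosen group, our Lyapunov function is the form
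defined by the matrix $Q_\rho$ of those papers, rewritten as a variance.
Deducing convergence from square integrability is classical in high-gain
adaptive control \cite{byrnes,ilchmann}. Versions of the two cases of the
graph inequality in the appendix appear in \cite{chen} and \cite{mei2016}.

\subsection*{Preliminaries on graphs and linear systems}

We write $|\cdot|$ for the Euclidean norm and $L_2$ for the
square-integrable signals. A graph on the nodes $1,\ldots,N$ is given by
constant weights $a_{ij}\ge0$ with $a_{ii}=0$, and has an edge from $j$ to
$i$ when $a_{ij}>0$. Its Laplacian $L=[\ell_{ij}]$ is defined by
$(Lf)_i=\sum_j a_{ij}(f_i-f_j)$.

An edge \emph{enters} a set of nodes if it starts outside the set and ends
inside it. A \emph{bicomponent} is a strongly connected component, possibly
a single node. It is \emph{basic} if no edge enters it. The edges between
bicomponents form no cycle. Hence every nonempty set that no edge enters
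contains a basic bicomponent, and in particular every graph has one. A
graph with a directed spanning tree has only one, since each basic
bicomponent must contain the root.

We use three textbook facts, see \cite{bullo} for the first and \cite{tsh}
for the second.
\begin{itemize}
\item[(F1)] The Laplacian of a strongly connected graph has a left null
  vector with positive entries.
\item[(F2)] If $(A,B)$ is stabilizable, then
  $A\T P+PA-PBB\T P+I=0$ has a solution $P>0$.
\item[(F3)] If $\dot x=Ax+d$ on $[0,\infty)$ with $A$ Hurwitz and
  $d\in L_2$, then $x(t)\to0$. (Split the variation of constants integral
  at $t/2$ and apply the Cauchy--Schwarz inequality.)
\end{itemize}

\section{Network stability and weak synchronization of MAS}

The agents and the signals they receive are
\begin{equation}\label{mas}
  \dot x_i=Ax_i+Bu_i,\qquad y_i=Cx_i,\qquad
  \zeta_i=\sum_{j=1}^N\ell_{ij}y_j,\qquad i=1,\ldots,N,
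\end{equation}
with $x_i\in\R^n$, $u_i\in\R^m$ and $y_i\in\R^p$. A
\emph{non-collaborative} protocol is a dynamic feedback from $\zeta_i$ to
$u_i$. A \emph{collaborative} protocol also exchanges an internal variable
$\hat x_i$ over the graph, so that agent $i$ can use
\begin{equation}\label{zetatilde}
  \tilde\zeta_i=\sum_{j=1}^N\ell_{ij}\hat x_j .
\end{equation}

\begin{definition}
A protocol achieves \emph{network stability} if, for every initial
condition, the closed-loop solution exists on $[0,\infty)$ and
$\zeta_i(t)\to0$ for all $i$. For a collaborative protocol we also require
$\tilde\zeta_i(t)\to0$ for all $i$.
\end{definition}

Network stability implies \emph{weak output synchronization}, which is the
conclusion of the next lemma. The lemma is due to \cite{weak,source}, and
we include a proof for completeness.

\begin{lemma}\label{lem:weak}
Let $\B_1,\ldots,\B_k$ be the basic bicomponents, and fix nodes
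$i_\nu\in\B_\nu$. There are numbers $\beta_{j,\nu}\ge0$, depending only on
the graph, with $\sum_\nu\beta_{j,\nu}=1$ for all $j$ and
$\beta_{j,\nu}=1$ for $j\in\B_\nu$, such that the following holds. If
$\zeta_i(t)\to0$ for all $i$, then
\[
  y_j(t)-\sum_{\nu=1}^k\beta_{j,\nu}\,y_{i_\nu}(t)\to0,
  \qquad j=1,\ldots,N .
\]
In particular, $y_i(t)-y_j(t)\to0$ for all $i,j$ if the graph has a
directed spanning tree.
\end{lemma}

\begin{proof}
Let $Lf=0$, and let $\mathcal W$ be a nonempty set that no edge enters. If
$i$ minimizes $f$ over $\mathcal W$, then $\sum_ja_{ij}(f_i-f_j)=0$ forces
$f_j=f_i$ whenever $a_{ij}>0$. So no edge enters the set of minimizers,
and this set contains a basic bicomponent. Taking $\mathcal W=\B_\nu$ shows
that $f$ is constant on $\B_\nu$. Taking all nodes, for $f$ and for $-f$,
shows that every entry of $f$ lies between the least and the greatest of
these constants.

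Now consider the $N$ linear equations $f_j=c_\nu$ for $j\in\B_\nu$ and
$(Lf)_j=0$ for the remaining $j$. Any solution lies in $\ker L$, so $c=0$
forces $f=0$, and the system is uniquely solvable for every $c\in\R^k$. Let
$\beta_{\cdot,\nu}$ be the solution for the $\nu$th unit vector. These
vectors are nonnegative, and by uniqueness their sum is the all-ones
vector. The linear map $f\mapsto f-\sum_\nu\beta_{\cdot,\nu}f_{i_\nu}$
vanishes on $\ker L$, so it equals $RL$ for some matrix $R$. Apply this
identity to each coordinate of the outputs.
\end{proof}

The two problems posed in \cite{source} can now be stated as follows.

\begin{problem}\label{prob1}
From $(A,B,C)$ alone, construct a non-collaborative protocol that achieves
network stability for every $N$ and every graph on $N$ nodes.
\end{problem}

\begin{problem}\label{prob2}
From $(A,B,C)$ alone, construct a collaborative protocol that achieves
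network stability for every $N$ and every graph on $N$ nodes.
\end{problem}

\section{Scale-free non-collaborative protocol for MAS}

For Problem \ref{prob1}, the assumption and the protocol are those of
\cite{source}.

\begin{assumption}\label{ass1}
The agent model $(A,B,C)$ is stabilizable, detectable, left-invertible and
minimum-phase, and has uniform rank with infinite zeros of order one.
\end{assumption}

Under this assumption $CB$ has full column rank, and so does the system
matrix
$\left(\begin{smallmatrix}\lambda I-A&-B\\ C&0\end{smallmatrix}\right)$
for every $\lambda$ with $\operatorname{Re}\lambda\ge0$.

\begin{tcolorbox}[breakable,colback=white]
\textbf{Protocol 1: Non-collaborative protocol of \cite{source}}

Take invertible matrices $S$ and $T$ for which
\[
  \tilde B=SB=\begin{pmatrix}0\\B_2\end{pmatrix},\qquad
  \tilde C=TCS^{-1}=\begin{pmatrix}C_1&0\\0&I\end{pmatrix},
\]
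where $B_2$ is invertible. Partition accordingly
\[
  \tilde A=SAS^{-1}=
  \begin{pmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{pmatrix},\qquad
  T\zeta_i=\begin{pmatrix}\zeta_{1i}\\ \zeta_{2i}\end{pmatrix}.
\]
Take $H_1$ with $A_{11}+H_1C_1$ Hurwitz, and $P>0$ with
\begin{equation}\label{ric1}
  \tilde A\T P+P\tilde A-P\tilde B\tilde B\T P+I=0 .
\end{equation}
Agent $i$ runs
\begin{equation}\label{prot1}
\begin{aligned}
  \dot{\hat\xi}_{1i}&=A_{11}\hat\xi_{1i}+A_{12}\zeta_{2i}
     +H_1(C_1\hat\xi_{1i}-\zeta_{1i}),
  &\hat\xi_i&=\begin{pmatrix}\hat\xi_{1i}\\ \zeta_{2i}\end{pmatrix},\\
  \dot\rho_i&=|\tilde B\T P\hat\xi_i|^2,
  &u_i&=-\rho_i\tilde B\T P\hat\xi_i .
\end{aligned}
\end{equation}
\end{tcolorbox}

\begin{remark}
These choices are possible. Pick $T$ with
$TCB=\left(\begin{smallmatrix}0\\I\end{smallmatrix}\right)$, and form $S$
from a basis of the left null space of $B$ followed by the last $m$ rows of
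$TC$. This gives the required form with $B_2=I$. For any admissible $S$ and
$T$, suppose that $A_{11}v=\lambda v$ and $C_1v=0$ with $v\ne0$. The state
$S^{-1}\left(\begin{smallmatrix}v\\0\end{smallmatrix}\right)$ and the input
$-B_2^{-1}A_{21}v$ form a null vector of the system matrix, so
$\operatorname{Re}\lambda<0$. Thus $(C_1,A_{11})$ is detectable and $H_1$
exists. The matrix $P$ exists by (F2).
\end{remark}

\begin{theorem}\label{thm1}
Under Assumption \ref{ass1}, Protocol 1 solves Problem \ref{prob1}. For
every $N$, every graph and all initial conditions, with arbitrary
$\rho_i(0)\in\R$, the MAS \eqref{mas} achieves weak output synchronization
and the gains $\rho_i$ converge to finite limits.
\end{theorem}

The proof rests on the following lemma, which will also settle the
collaborative case.

\begin{lemma}\label{lem:main}
Let $A$, $E$ and $P>0$ be real matrices such that, with $K=E\T P$,
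\begin{equation}\label{lmi}
  A\T P+PA<K\T K .
\end{equation}
Let $\delta_1,\ldots,\delta_N$ be continuous signals in $L_2[0,\infty)$. On
an arbitrary graph, consider
\begin{equation}\label{core}
\begin{gathered}
  \dot q_i=Aq_i+Ev_i,\qquad v_i=-\rho_iz_i,\qquad \dot\rho_i=|z_i|^2,\\
  z_i=K\xi_i+\delta_i,\qquad \xi_i=\sum_{j=1}^N\ell_{ij}q_j .
\end{gathered}
\end{equation}
Then every solution exists on $[0,\infty)$. Moreover, for all $i$, the gain
$\rho_i$ has a finite limit, $v_i\in L_2$ and $\xi_i(t)\to0$.
\end{lemma}

\begin{proof}
Let $[0,t_*)$ be the maximal interval of existence. Until we know that
$t_*=\infty$, boundedness and $L_2$ refer to this interval. Each $\rho_i$
is nondecreasing, and
\begin{equation}\label{equiv}
  \rho_i\text{ is bounded}\iff z_i\in L_2\implies v_i\in L_2 .
\end{equation}

\emph{Step 1: choosing the agents.} Suppose that some gain is unbounded.
Let $\I$ be a basic bicomponent of the subgraph induced by the agents with
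unbounded gains. Then $\I$ is strongly connected. Every $j\notin\I$ with an
edge into $\I$ has a bounded gain, and hence $v_j\in L_2$.

Let $M=[\ell_{ij}]_{i,j\in\I}$, and take $h_i>0$ and $\gamma>0$ from Lemma
\ref{lem:graph} in the appendix, applied to $\I$ in the full graph. Since
$\rho_i$ increases to infinity for $i\in\I$, there is $t_0<t_*$ such that
the weights $\pi_i=h_i/\rho_i$ satisfy
\begin{equation}\label{pi}
  0<\pi_i\le\gamma,\qquad \dot\pi_i\le0\qquad\text{on }[t_0,t_*).
\end{equation}
In Steps 2 and 3 we work on this interval, and indices range over $\I$
unless indicated otherwise.

\emph{Step 2: centering the states.} If no edge of the full graph enters
$\I$, put
\begin{equation}\label{wclosed}
  w_i=q_i-c,\qquad c=\frac{\sum_j\pi_jq_j}{\sum_j\pi_j},\qquad
  \eta_i=0,\qquad b=Ac-\dot c ,
\end{equation}
so that $\sum_i\pi_iw_i=0$. Otherwise $M$ is invertible by Lemma
\ref{lem:graph}. In that case let
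$[\theta_{ij}]=M^{-1}[\ell_{ij}]_{i\in\I,\,j\notin\I}$ and put
\begin{equation}\label{wopen}
  w_i=q_i+\sum_{j\notin\I}\theta_{ij}q_j,\qquad
  \eta_i=\sum_{j\notin\I}\theta_{ij}v_j,\qquad b=0 .
\end{equation}
Column $j$ of $[\theta_{ij}]$ is zero unless $j$ has an edge into $\I$.
With either definition, therefore, $\eta_i\in L_2$ and
\begin{equation}\label{wdyn}
  \xi_i=\sum_j\ell_{ij}w_j,\qquad
  \dot w_i=Aw_i+E(v_i+\eta_i)+b,\qquad
  \sum_i\pi_iw_i\T Pb=0 .
\end{equation}
Set $\sigma_i=Kw_i$, so that $z_i=\sum_j\ell_{ij}\sigma_j+\delta_i$. Under
\eqref{wclosed} we have $\sum_i\pi_i\sigma_i=0$, so the origin is in the
convex hull of the $\sigma_i$. Thus inequality \eqref{poincare} of Lemma
\ref{lem:graph} holds for the $\sigma_i$ with either definition.

\emph{Step 3: the estimate.} Let
\[
  V=\sum_i\pi_i\,w_i\T Pw_i,\qquad r_i=\pi_i\eta_i-h_i\delta_i ,
\]
and note that $r_i\in L_2$. We differentiate $V$ using \eqref{wdyn}. The
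terms containing $\dot\pi_i$ are nonpositive, and those containing $b$ sum
to zero. By \eqref{lmi}, the identity $\pi_iv_i=-h_iz_i$, and then
\eqref{pi} and \eqref{poincare},
\begin{align*}
  \dot V
  &\le\sum_i\pi_i|\sigma_i|^2+2\sum_i\pi_i\sigma_i\T(v_i+\eta_i)\\
  &=\sum_i\pi_i|\sigma_i|^2-2\sum_{i,j}h_i\ell_{ij}\sigma_i\T\sigma_j
     +2\sum_i\sigma_i\T r_i\\
  &\le-\gamma\sum_i|\sigma_i|^2+2\sum_i\sigma_i\T r_i
   \;\le\;-\frac\gamma2\sum_i|\sigma_i|^2+\frac2\gamma\sum_i|r_i|^2 .
\end{align*}
Since $V\ge0$, integration gives $\sigma_i\in L_2[t_0,t_*)$. Hence
$z_i\in L_2$ for $i\in\I$, and by \eqref{equiv} these agents have bounded
gains. This contradicts the choice of $\I$.

\emph{Step 4: convergence.} All gains are therefore bounded. The $q_i$ then
solve a linear system with bounded coefficients and $L_2$ forcing, which
cannot escape in finite time. So $t_*=\infty$, the gains converge, and
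$z_i,v_i\in L_2$ for $i=1,\ldots,N$. Using $K\xi_i=z_i-\delta_i$, write
\[
  \dot\xi_i=(A-EK)\xi_i
   +E\Bigl(z_i-\delta_i+\sum_{j=1}^N\ell_{ij}v_j\Bigr).
\]
The matrix $A-EK$ is Hurwitz, because
\[
  (A-EK)\T P+P(A-EK)=A\T P+PA-2K\T K<0 .
\]
By (F3), $\xi_i(t)\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Let $q_i=Sx_i$, and partition $\xi_i=\sum_j\ell_{ij}q_j$ into $\xi_{1i}$
and $\xi_{2i}$. The forms of $\tilde B$ and $\tilde C$ give
\[
  \zeta_{1i}=C_1\xi_{1i},\qquad \zeta_{2i}=\xi_{2i},\qquad
  \dot\xi_{1i}=A_{11}\xi_{1i}+A_{12}\zeta_{2i}.
\]
So $e_i=\hat\xi_{1i}-\xi_{1i}$ obeys $\dot e_i=(A_{11}+H_1C_1)e_i$, and it
decays exponentially whatever the gains do. In the coordinates
$(e_i,q_i,\rho_i)$, the rest of the closed loop is \eqref{core} with
$\tilde A$ in place of $A$ and
\[
  E=\tilde B,\qquad K=\tilde B\T P,\qquad v_i=u_i,\qquad
  \delta_i=K\begin{pmatrix}e_i\\0\end{pmatrix}.
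\]
Condition \eqref{lmi} follows from \eqref{ric1}. By Lemma \ref{lem:main},
the solution exists for all $t\ge0$, the gains converge, and
$\zeta_i=CS^{-1}\xi_i\to0$. Lemma \ref{lem:weak} now gives weak output
synchronization.
\end{proof}

\begin{remark}
The observer error reaches agent $i$ as $\rho_i\delta_i$, which is not known
in advance to be square integrable. In $\dot V$ the weight $h_i/\rho_i$
cancels the gain and leaves the term $-2h_i\sigma_i\T\delta_i$. This term is
absorbed because \eqref{poincare} controls the $\sigma_i$ themselves, and
not only their differences.
\end{remark}

\section{Scale-free collaborative protocol for MAS}

We turn to Problem \ref{prob2}. In \cite{source} the pair $(C,A)$ is assumed
to be observable, but the following suffices.

\begin{assumption}\label{ass2}
The agent model $(A,B,C)$ is stabilizable and detectable.
\end{assumption}

\begin{tcolorbox}[breakable,colback=white]
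\textbf{Protocol 2: Collaborative protocol of \cite{source}}

Take $F$ with $A+BF$ Hurwitz. By (F2) for the pair $(A\T,C\T)$, take $Q>0$
with
\begin{equation}\label{ric2}
  AQ+QA\T-QC\T CQ+I=0 .
\end{equation}
With $\tilde\zeta_i$ as in \eqref{zetatilde}, agent $i$ runs
\begin{equation}\label{prot2}
\begin{gathered}
  \dot{\hat x}_i=A\hat x_i+Bu_i-\rho_iQC\T(C\tilde\zeta_i-\zeta_i),\\
  \dot\rho_i=|C\tilde\zeta_i-\zeta_i|^2,\qquad u_i=F\hat x_i .
\end{gathered}
\end{equation}
\end{tcolorbox}

\begin{theorem}\label{thm2}
Under Assumption \ref{ass2}, Protocol 2 solves Problem \ref{prob2}. For
every $N$, every graph and all initial conditions, with arbitrary
$\rho_i(0)\in\R$, the MAS \eqref{mas} achieves weak output synchronization
and the gains $\rho_i$ converge to finite limits.
\end{theorem}

\begin{proof}
Let $q_i=\hat x_i-x_i$ and $\xi_i=\sum_j\ell_{ij}q_j$. Then
$C\tilde\zeta_i-\zeta_i=C\xi_i$, and the variables $(q_i,\rho_i)$ satisfy
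\eqref{core} with
\[
  E=QC\T,\qquad P=Q^{-1},\qquad K=E\T P=C,\qquad \delta_i=0 .
\]
Multiplying \eqref{ric2} by $P$ on both sides gives
$A\T P+PA=C\T C-P^2$, which implies \eqref{lmi}. By Lemma \ref{lem:main},
these variables exist for all $t\ge0$, the gains converge, $v_i\in L_2$ and
$\xi_i\to0$. The remaining equations of the closed loop are
\[
  \dot{\hat x}_i=(A+BF)\hat x_i+Ev_i .
\]
Thus $\hat x_i$ exists for all $t\ge0$ and tends to zero by (F3). It follows
that $\tilde\zeta_i\to0$ and $\zeta_i=C\tilde\zeta_i-C\xi_i\to0$. Lemma
\ref{lem:weak} now gives weak output synchronization.
\end{proof}

\section{Conclusion}

Under Assumptions \ref{ass1} and \ref{ass2} respectively, the two protocols
of \cite{source} reduce to the same adaptive system \eqref{core}. If some
of its gains diverged, there would be a strongly connected group of agents
with diverging gains whose outside neighbors have square-integrable inputs.
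One Lyapunov estimate shows that no such group exists, and weak output
synchronization on every fixed graph follows. The protocols are unchanged,
so we refer to \cite{source} for numerical examples.

\section*{Appendix}

The following inequality was used in the proof of Lemma \ref{lem:main}.

\begin{lemma}\label{lem:graph}
Let $\I$ be a nonempty set of nodes that induces a strongly connected
subgraph, let $M=[\ell_{ij}]_{i,j\in\I}$, and fix a dimension $s\ge1$. There
are $h_i>0$, $i\in\I$, and $\gamma>0$ such that
\begin{equation}\label{poincare}
  \sum_{i,j\in\I}h_i\ell_{ij}\,\sigma_i\T\sigma_j
  \ \ge\ \gamma\sum_{i\in\I}|\sigma_i|^2
\end{equation}
holds for vectors $\sigma_i\in\R^s$ in each of the following cases.
\begin{itemize}
\item[(a)] Some edge enters $\I$, and the $\sigma_i$ are arbitrary. In this
  case $M$ is invertible.
\item[(b)] No edge enters $\I$, and the origin lies in the convex hull of
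  the $\sigma_i$.
\end{itemize}
\end{lemma}

\begin{proof}
By (F1) for the induced subgraph, there are $h_i>0$ with
$\sum_{j\in\I}h_ia_{ij}=\sum_{j\in\I}h_ja_{ji}$ for all $i\in\I$. Put
$d_i=\sum_{j\notin\I}a_{ij}$. Since
$2\sigma_i\T(\sigma_i-\sigma_j)
=|\sigma_i-\sigma_j|^2+|\sigma_i|^2-|\sigma_j|^2$,
the left side of \eqref{poincare} equals
\[
  \frac12\sum_{i,j\in\I}h_ia_{ij}|\sigma_i-\sigma_j|^2
  +\sum_{i\in\I}h_id_i|\sigma_i|^2 .
\]
This is nonnegative. If it vanishes, then all $\sigma_i$ coincide by
connectivity. Their common value is zero, in case (a) because some $d_i$ is
positive, and in case (b) by the condition on the convex hull. In both cases
the admissible tuples $(\sigma_i)$ form a closed cone, so compactness of its
intersection with the unit sphere provides $\gamma$. Finally, in case (a),
a nonzero null vector of $M$, placed in the first coordinates of the
$\sigma_i$, would violate \eqref{poincare}.
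\end{proof}

\end{document}
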